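\documentclass[5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\biboptions{round,authoryear}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[enumerate]{leftmargin=*,itemsep=2pt,topsep=3pt}
\setlist[itemize]{leftmargin=*,itemsep=2pt,topsep=3pt}
\newcommand{\EIn}{E_{UX}}
\newcommand{\EA}{E_{XX}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\SA}{\operatorname{SA}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}

\begin{document}
\begin{frontmatter}
\title{Constrained Sparsest Input Selection for Structural Controllability is Hard to Approximate on Planar Networks of Degree Three}
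\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choosing the fewest admissible input links that make a structured pair $(A,B)$ structurally controllable was recently shown to be APX-hard, with an example on which the natural linear program (LP) has integrality gap $6/5$. We examine how far these two results extend. Approximation within any factor below $13/12$ is NP-hard even if the network is planar, every vertex has at most three neighbors, and every row and column of $[A\ B]$ has at most two nonzero entries. It follows that, on a class of networks closed under topological minors, the problem is solvable in linear time if the class has bounded treewidth and otherwise has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. For systems with at most two nonzero entries in each row of $[A\ B]$, we determine the worst-case integrality gaps exactly. The natural LP has gap $3/2$, and one additional inequality per source component lowers it to $5/4$. For every $\varepsilon>0$, a further $n^{\gamma(\varepsilon)}$ levels of the Sherali--Adams hierarchy leave a gap of at least $5/4-\varepsilon$, where $n$ is the number of states. The gap examples are again planar and of degree at most three.
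\end{abstract}
\end{frontmatter}

\section{Introduction}
Whether a linear system is controllable for almost all values of its free parameters can be read from its graph~\citep{Lin,Dion}. Actuator design for structural controllability is therefore a combinatorial problem, and its difficulty depends on what is counted. Placing dedicated inputs is polynomially solvable~\citep{Olshevsky,PequitoFramework}, whereas choosing the fewest columns of a prescribed input matrix is NP-hard~\citep{PequitoComplexity}.

This paper concerns the model in which individual \emph{input links}, that is, nonzero entries of a prescribed input matrix, are counted. \citet{ZhangZhou} gave a $2$-approximation that applies to it. \citet{ZhangXiaZhan} formulated it as an integer program and showed that the linear programming (LP) relaxation is exact under a grouping condition on the inputs. \citet{ZZF} then proved NP-hardness and APX-hardness by a reduction from three-dimensional matching. They also gave a five-state system with optimum $3$ and LP value $5/2$.

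Two questions remain after that work. The first concerns the shape of the network. Their reduction does not restrict it, while many physical networks are planar and have small degrees. On such graphs many APX-hard problems acquire a polynomial-time approximation scheme (PTAS)~\citep{Baker}, and one may hope for the same here. The second question is how large the integrality gap can be, and how much of it a stronger LP can remove.

We answer the first question, and we answer the second for the systems in which every state depends on at most two variables. The contributions are the following.
\begin{itemize}
\item Link selection is NP-hard to approximate within any factor below $13/12$ on planar networks with at most three neighbors per vertex, even with at most two nonzero entries in each row and column of $[A\ B]$ (Theorem~\ref{thm:hard}).
\item This classifies all classes of networks closed under topological minors, and in particular all minor-closed classes. Bounded treewidth gives a linear-time algorithm, and every other such class inherits the $13/12$ lower bound (Corollary~\ref{cor:dich}).
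\item When each row of $[A\ B]$ has at most two nonzero entries, the worst-case gap of the natural LP is exactly $3/2$ (Theorem~\ref{thm:nat}). An explicit strengthening has worst-case gap exactly $5/4$ and gives a $5/4$-approximation. Neither LP has gap below $5/4-\varepsilon$ after $n^{\gamma(\varepsilon)}$ Sherali--Adams levels (Theorems~\ref{thm:plus} and~\ref{thm:sa}).
\end{itemize}

Several ingredients are borrowed. Encoding a choice by a directed cycle whose input link releases a downstream edge is the idea of \citet{ZZF}. Encoding a Boolean variable by the two perfect matchings of an even cycle is classical~\citep{GareyJohnson}, and \citet{Monnot} used it for perfect matchings with many colors. \citet{Chekuri} proved strong hardness for the more general problem of submodular maximization over perfect matchings. Those results concern a different objective and do not address planar control networks.

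The main new ingredient is a way to let two matching constraints cross in a planar network without using an input link. No planarizing gadget exists for perfect matching itself~\citep{Gurjar}. We avoid that obstacle because planarity is imposed on the system digraph, where the two bipartite copies of a state occupy a single point.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Structured systems and their graphs}
Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$ be the patterns of a linear system, with each $*$ a free parameter. The pair is \emph{structurally controllable} if some choice of the parameters is controllable. The \emph{system digraph} has states $x_1,\ldots,x_n$ and inputs $u_1,\ldots,u_m$. It has a state arc $x_j\to x_i$ when $A_{ij}=*$, and an input link $u_j\to x_i$ when $B_{ij}=*$. A \emph{source SCC} is a strongly connected component of the state arcs that no other state arc enters. We index the source SCCs by $i=1,\ldots,r$ and write $E_i$ for the set of links entering the $i$th one.

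The \emph{system bipartite graph} has a left vertex $x^L$ and a right vertex $x^R$ for every state $x$. The inputs are also right vertices. A state arc $x\to x'$ gives the edge $(x^R,x'^L)$, and a link $u\to x$ gives the edge $(u,x^L)$. These two edge sets are denoted $\EA$ and $\EIn$. A matching is \emph{saturating} if it covers every left vertex. The pair is structurally controllable exactly when every $E_i$ is nonempty and a saturating matching exists~\citep{Dion}.

\subsection{Link selection and its relaxation}
We assume that $(A,B)$ is structurally controllable. Problem $P_1$ asks for a smallest set $S\subseteq\EIn$ such that the system remains structurally controllable when only the links of $S$ are kept. Its optimal value is $\OPT$. For a saturating matching $M$, put
\[
\cost(M)=|M\cap\EIn|+|\{i:M\cap E_i=\emptyset\}|.
\]
The links of $M$, together with one link for each source SCC that $M$ misses, form a feasible set. Conversely, every feasible set contains a set of this form. Hence
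\begin{equation}\label{eq:opt}
\OPT=\min\{\cost(M):M\text{ is saturating}\}.
\end{equation}
This is the formulation of \citet{ZhangXiaZhan}. Its natural relaxation has a variable $y_e$ for each edge of the bipartite graph and a variable $z_i$ for each source SCC:
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\quad&\sum_{e\in\EIn}y_e+\sum_{i=1}^r(1-z_i)\\
\text{s.t.}\quad&\textstyle\sum_{e\ni v}y_e=1&&\text{for left vertices }v,\\
&\textstyle\sum_{e\ni v}y_e\le1&&\text{for right vertices }v,\\
&\textstyle z_i\le\sum_{e\in E_i}y_e&&\text{for }i=1,\ldots,r,\\
&0\le y_e\le1,\quad 0\le z_i\le1.
\end{aligned}
\end{equation}
We write $\LP$ for its optimal value. The \emph{integrality gap} is $\OPT/\LP$. Since bipartite matching polytopes are integral, every feasible $y$ is a convex combination of saturating matchings.

\subsection{Restrictions on the network}
The \emph{topology} of $(A,B)$ is the simple undirected graph on all states and inputs in which two distinct vertices are adjacent if an arc or link joins them. Thus two opposite arcs count as one edge, and the degree of a vertex is its number of neighbors.

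A system is \emph{row-sparse} if every row of $[A\ B]$ contains at most two $*$ entries. It is \emph{planar-sparse} if, in addition, every column of $[A\ B]$ contains at most two $*$ entries and the topology is planar with maximum degree at most three. All our lower bounds use planar-sparse systems. The upper bounds of Section~\ref{sec:gaps} need only row-sparsity.

\section{Source Problem and Reduction Construction}\label{sec:construction}
\subsection{Paired formulas}
We regard a clause as a nonempty list of occurrences of literals, with repetition allowed. A \emph{paired formula} $\Phi$ is a list of clauses together with a partition of all occurrences into pairs. Each pair consists of a positive and a negative occurrence of the same variable, in two different clauses. Let $q$ be the number of pairs, and let $\operatorname{unsat}(\Phi)$ be the least number of clauses violated by a truth assignment.

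The \emph{pair graph} $\Gamma$ is the multigraph with a vertex for each clause and an edge for each pair, joining the two clauses of that pair. We call $\Phi$ \emph{outerplanar} if $\Gamma$ comes with a crossing-free drawing in which every vertex lies on the unbounded face. This condition does not limit how clauses share variables, because different pairs of one variable may lie in different components of $\Gamma$.

\subsection{Construction of the structured system}
Let $\Phi$ be an outerplanar paired formula. We build the system and a drawing of it in four steps.

\smallskip\noindent\textbf{Step 1: Clause modules.}
Consider a clause with $k$ occurrences. Number them $1,\ldots,k$ in the order in which their edges leave the corresponding vertex of $\Gamma$, starting from an angle that lies in the unbounded face. Create states $f_j,v_j,g_j,h_j$ for $1\le j\le k$. Join them by the directed cycle
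\begin{align*}
&f_1\to v_1\to f_2\to v_2\to\cdots\to f_k\to v_k\\
&\qquad\to h_k\to g_k\to\cdots\to h_1\to g_1\to f_1
\end{align*}
and by the chords $f_j\to g_j$. This is the \emph{module} of the clause; see Figure~\ref{fig:gadgets}(a). We call $v_j$ the \emph{entry} and $h_j$ the \emph{exit} of occurrence $j$.

Replace the vertex of $\Gamma$ by a small disc bounded by this cycle. The chords are nested, so they fit inside the disc without crossing. The entries lie in order on one arc of the boundary, and the exits lie on the complementary arc. We can therefore attach the $k$ edges of $\Gamma$ to the $k$ entries without crossings, leaving every exit on the unbounded face.

\smallskip\noindent\textbf{Step 2: Inputs.}
For each pair $\pi$, place an input $u_\pi$ on its edge of $\Gamma$. Give it two links, one to the entry of each occurrence in $\pi$. There are no other inputs or links.

\smallskip\noindent\textbf{Step 3: Channels.}
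Let a variable have the pairs $\pi_1,\ldots,\pi_\ell$, with indices read modulo $\ell$. Create states $w_1,\ldots,w_\ell$. Assign to $w_j$ the exit of the positive occurrence of $\pi_j$ and the exit of the negative occurrence of $\pi_{j+1}$. Do this for every variable, so that each of the $2q$ exits is assigned once.

All exits lie on the unbounded face. We can thus lead disjoint curves from them to $2q$ points on a horizontal line above the drawing. Above that line, join the two points assigned to each state $w$ by a rectangular arch. Give the arches distinct heights, with wider arches higher. Two arches then cross once if their endpoints interleave and are disjoint otherwise, and no three arches meet. Place $w$ on its arch, away from all crossings. The curve directed from an exit to its state $w$ is called a \emph{channel}.

\smallskip\noindent\textbf{Step 4: Crossovers.}
Suppose that channels 1 and 2 cross at a point. Replace the point by two states $s,s'$ with arcs $s\to s'$ and $s'\to s$. Attach the incoming part of channel 1 and the outgoing part of channel 2 to $s$. Attach the incoming part of channel 2 and the outgoing part of channel 1 to $s'$; see Figure~\ref{fig:gadgets}(b). After all crossings are replaced, turn every remaining channel segment into a state arc in the direction of its channel.

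\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,scale=0.95,
 st/.style={circle,draw,inner sep=0pt,minimum size=5mm,font=\scriptsize},
 lb/.style={font=\scriptsize}]
\node[st] (f1) at (0,0) {$f_1$};
\node[st] (v1) at (1,0) {$v_1$};
\node[st] (f2) at (2,0) {$f_2$};
\node[st] (v2) at (3,0) {$v_2$};
\node[st] (g1) at (0,1.1) {$g_1$};
\node[st] (h1) at (1,1.1) {$h_1$};
\node[st] (g2) at (2,1.1) {$g_2$};
\node[st] (h2) at (3,1.1) {$h_2$};
\foreach \a/\b in {f1/v1,v1/f2,f2/v2,v2/h2,h2/g2,g2/h1,h1/g1,f2/g2}
 \draw[->] (\a)--(\b);
\draw[->] (g1) to[bend right=25] (f1);
\draw[->] (f1) to[bend right=25] (g1);
\draw[->,dashed] (1,-0.8)--(v1);
\draw[->,dashed] (3,-0.8)--(v2);
\draw[->] (h1)--(1,1.9);
\draw[->] (h2)--(3,1.9);
\node[lb] at (2,-0.65) {links};
\node[lb] at (2,1.75) {channels};
\node[lb] at (1.5,-1.25) {(a)};
\node[st] (s) at (5.3,0.55) {$s$};
\node[st] (t) at (6.6,0.55) {$s'$};
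\draw[->] (s) to[bend left=25] (t);
\draw[->] (t) to[bend left=25] (s);
\node[lb] (i1) at (4.6,1.6) {in 1};
\node[lb] (i2) at (7.3,1.6) {in 2};
\node[lb] (o2) at (4.6,-0.5) {out 2};
\node[lb] (o1) at (7.3,-0.5) {out 1};
\draw[->] (i1)--(s);
\draw[->] (i2)--(t);
\draw[->] (s)--(o2);
\draw[->] (t)--(o1);
\node[lb] at (5.95,-1.25) {(b)};
\end{tikzpicture}
\caption{(a) The module of a clause with two occurrences. (b) The crossover. In the bipartite graph, channel 1 uses $s^L$ and $s'^R$, while channel 2 uses $s'^L$ and $s^R$.}
\label{fig:gadgets}
\end{figure}

\begin{lemma}[Size and shape]\label{lem:shape}
The construction takes polynomial time and gives a planar-sparse system with $q$ inputs and at most $q^2+8q$ states.
\end{lemma}
\begin{proof}
The modules contain $8q$ states, there are $q$ states $w$, and there are at most $\binom q2$ crossovers. The left-to-right order of the points in Step 3 is obtained by walking around the unbounded face. That order and the heights determine the crossings along each channel, so the construction is polynomial.

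After Step 3 only channels cross. At a crossing, the two parts attached to $s$ belong to different channels and are therefore consecutive around the crossing point. The same holds for $s'$. Hence splitting the point into the edge $ss'$ creates no crossing, and the final topology is planar. No arc is created twice, because an arch does not cross itself and two arches cross at most once.

The local counts are as follows.
\begin{center}
\begin{tabular}{lccccc}
vertex & $f_j,h_j$ & $v_j,g_j$ & $s,s'$ & $w$ & $u_\pi$\\\hline
in-degree & 1 & 2 & 2 & 2 & 0\\
out-degree & 2 & 1 & 2 & 0 & 2\\
neighbors & $\le3$ & $\le3$ & $\le3$ & $\le2$ & 2
\end{tabular}
\end{center}
In-degrees count the entries in rows of $[A\ B]$, and out-degrees count the entries in columns.
\end{proof}

\begin{lemma}[Source SCCs]\label{lem:scc}
The source SCCs are exactly the clause modules.
\end{lemma}
\begin{proof}
A module is strongly connected and no state arc enters it, so it is a source SCC. Every other state is reached from an exit by following a channel, using the arc $s\to s'$ or $s'\to s$ at each crossover. Such a state cannot lie in a source SCC.
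\end{proof}

\subsection{An illustration of the construction}\label{sec:example}
Take one variable $\xi$ and the two clauses $(\xi\vee\xi)$ and $(\bar\xi\vee\bar\xi)$. Pair each positive occurrence with a negative one. Then $q=2$, and $\Gamma$ is a double edge. The system has two modules of the form in Figure~\ref{fig:gadgets}(a), two inputs, and at most $20$ states. Each input has a link into each module.

As the next section shows, the channels force a saturating matching to send both inputs into the same module. The other module then needs a third link. This is a planar version of the four-triple hypergraph that is the standard example for the integrality gap of three-dimensional matching~\citep{Furedi}.

\section{Correctness of the Reduction}\label{sec:correct}
\begin{lemma}\label{lem:cycles}
Apart from isolated right vertices and isolated edges of $\EA$, the system bipartite graph consists of one cycle for each variable. One perfect matching of this cycle contains precisely the links of the positive occurrences of the variable. The other contains precisely the links of its negative occurrences.
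\end{lemma}
\begin{proof}
Each state $f_j$ or $h_j$ has a single incoming arc. Its tail is one of the states $v$ or $g$ of the module and has no other outgoing arc. These arcs are isolated edges of the bipartite graph. The vertices $w^R$ are isolated.

Now take an occurrence $j$ belonging to a pair $\pi$. Its link starts the path
\[
u_\pi,\ v_j^L,\ f_j^R,\ g_j^L,\ h_j^R.
\]
The path continues along the channel of $h_j$. At a crossover that the channel enters at $s$, it visits $s^L$, then $s'^R$ by the edge of the arc $s'\to s$, and then leaves from $s'^R$. The other channel of this crossover visits $s'^L$ and $s^R$, so the two paths do not meet. The path ends at the vertex $w^L$ to which $h_j$ is assigned. It has odd length, and all its internal vertices have degree two. These paths contain all remaining edges.

For a variable with pairs $\pi_1,\ldots,\pi_\ell$, the positive path from $u_{\pi_j}$ and the negative path from $u_{\pi_{j+1}}$ both end at $w_j^L$. The $2\ell$ paths therefore form one cycle. Since every path has odd length, a perfect matching of the cycle uses the first edge of a path exactly when it uses the last. If it uses the positive link of $\pi_j$, then $w_j^L$ is covered by that path. The negative link of $\pi_{j+1}$ is then unused, and the positive link of $\pi_{j+1}$ is used. This propagates around the cycle. The other perfect matching is the complement of this one in the cycle.
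\end{proof}

\begin{proposition}[Exact optimum relation]\label{prop:exact}
The constructed system is structurally controllable, and its saturating matchings correspond bijectively to the truth assignments of $\Phi$. Each such matching has $q$ links, and it misses a module exactly when the assignment violates that clause. Consequently,
\begin{equation}\label{eq:exact}
\OPT=q+\operatorname{unsat}(\Phi).
\end{equation}
\end{proposition}
\begin{proof}
A saturating matching consists of all isolated edges and one perfect matching of each cycle. Declare a variable true when its positive links are used. By Lemma~\ref{lem:cycles}, the matching contains exactly the links of the true occurrences, one from each pair. Saturating matchings exist and every module has a link, so the system is structurally controllable. Lemma~\ref{lem:scc} and~\eqref{eq:opt} give~\eqref{eq:exact}.
\end{proof}

\section{Inapproximability and Complexity Consequences}
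We use the following theorem of \citet{Hastad}. Fix $\delta>0$, and consider a list of $N$ linear equations modulo 2, each with three variables. It is NP-hard to distinguish the case in which some assignment violates at most $\delta N$ equations from the case in which every assignment violates at least $(1/2-\delta)N$.

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$, it is NP-hard to approximate $P_1$ within a factor $13/12-\varepsilon$ on planar-sparse systems.
\end{theorem}
\begin{proof}
Consider an equation $\xi_1\oplus\xi_2\oplus\xi_3=b$. For $\alpha,\beta\in\{0,1\}$, let $C_{\alpha\beta}$ be the clause on these three variables that is false only at
\[
(\xi_1,\xi_2,\xi_3)=(\alpha,\ \beta,\ \alpha\oplus\beta\oplus b\oplus1).
\]
An assignment violates exactly one of the four clauses if it violates the equation, and none otherwise.

The variable $\xi_1$ has opposite signs in $C_{0\beta}$ and $C_{1\beta}$; pair those occurrences. Each of $\xi_2$ and $\xi_3$ has opposite signs in $C_{\alpha0}$ and $C_{\alpha1}$; pair those as well. This gives six pairs. Their pair graph is the cycle $C_{00},C_{01},C_{11},C_{10}$ with two opposite edges doubled, which has a drawing with all four vertices on the unbounded face.

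Do this for every equation and draw the $N$ components side by side. The result is an outerplanar paired formula with $q=6N$. By Lemma~\ref{lem:shape} and Proposition~\ref{prop:exact}, we obtain a planar-sparse system with $\OPT\le(6+\delta)N$ in the first case and $\OPT\ge(13/2-\delta)N$ in the second. The ratio tends to $13/12$ as $\delta\to0$.
\end{proof}

A class of graphs is \emph{closed under topological minors} if it contains a graph $H$ whenever one of its members has a subdivision of $H$ as a subgraph. Every minor-closed class has this property. So does the class of planar graphs of maximum degree at most $\Delta$, for each $\Delta$.

\begin{corollary}[Dichotomy]\label{cor:dich}
Let $\mathcal G$ be closed under topological minors, and restrict $P_1$ to systems whose topology lies in $\mathcal G$.
\begin{enumerate}[label=(\alph*)]
\item If $\mathcal G$ has bounded treewidth, then $P_1$ is solvable in time linear in the size of the system digraph.
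\item Otherwise, $P_1$ is NP-hard to approximate within $13/12-\varepsilon$ for every $\varepsilon>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $F$ consist of the state arcs and a set $S$ of links. Then $S$ is feasible exactly when two conditions hold. First, every nonempty set of states is entered from outside by an arc of $F$. Second, some subset of $F$ has exactly one arc entering each state and at most one arc leaving each vertex. Both conditions are expressible in monadic second-order logic with quantification over sets of arcs. The incidence graph of the system digraph has bounded treewidth whenever the topology does. A smallest such $S$ can therefore be found in linear time~\citep{ALS,Bodlaender}.

(b) Let $H$ be planar with maximum degree at most three. Graphs that exclude a fixed planar graph as a minor have bounded treewidth~\citep{RobertsonSeymour}, so some member of $\mathcal G$ has $H$ as a minor. A minor of maximum degree at most three is a topological minor~\citep[Section~1.7]{Diestel}. Hence $H\in\mathcal G$, and Theorem~\ref{thm:hard} applies.
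\end{proof}

Thus, unless $\mathrm P=\mathrm{NP}$, there is no class of this kind on which $P_1$ is NP-hard and yet has a PTAS.

\section{Exact Integrality Gaps for Row-Sparse Systems}\label{sec:gaps}
In this section the system is row-sparse, while its columns and its topology are arbitrary. A \emph{component} means a connected component of the system bipartite graph that contains a left vertex.

\subsection{Matchings and a strengthened relaxation}
Let a component $D$ have $a$ left vertices and $b$ right vertices. A saturating matching exists, so $b\ge a$. Row-sparsity gives at most $2a$ edges, and connectivity requires at least $a+b-1$. Only two types are possible.
\begin{itemize}
\item \emph{Type I: $b=a$.} The component contains at most one cycle, so it has one or two perfect matchings.
\item \emph{Type II: $b=a+1$.} The component is a tree in which every left vertex has degree two. For each right vertex $\rho$, exactly one matching covers all vertices except $\rho$. When the tree is rooted at $\rho$, this matching joins every left vertex to its child.
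\end{itemize}

Write a feasible $y$ as the mean of a random saturating matching. The distribution of its restriction to $D$ is an affine function of $y$. In type I with two matchings $M,M'$, the probability of $M$ is $y_e$ for any fixed $e\in M\setminus M'$. In type II, the matching that misses $\rho$ has probability $1-\sum_{e\ni\rho}y_e$. Adding the appropriate probabilities gives an affine function $p_{iD}(y)$, the probability that the matching contains a link of $E_i$ in $D$. We add to~\eqref{eq:lp} the inequalities
\begin{equation}\label{eq:cut}
z_i\le\sum_Dp_{iD}(y),\qquad i=1,\ldots,r.
\end{equation}
They hold at every integral solution, and they imply the earlier bounds $z_i\le\sum_{e\in E_i}y_e$. Let $\LP^+$ be the value of the strengthened relaxation, so that $\LP\le\LP^+\le\OPT$.

Let $d$ be $n$ minus the size of a maximum matching in $\EA$. Every saturating matching contains at least $d$ links, and so $\LP\ge d$. Call a saturating matching \emph{lean} if it contains exactly $d$ links.

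\begin{lemma}\label{lem:lean}
For every saturating matching $M$, there is a lean matching whose links all belong to $M$. Moreover, at most $2d$ links belong to some lean matching.
\end{lemma}
\begin{proof}
Enlarge $M\cap\EA$ to a maximum matching of $\EA$ by augmenting paths. No covered vertex becomes uncovered. The $d$ left vertices that remain uncovered were therefore matched by links of $M$. Adding those links gives a lean matching.

Call a link \emph{active} if it lies in a lean matching. A lean matching uses the least possible number of links in every component. It suffices to show that each component has at most twice that many active links. Suppose $D$ contains $t\ge1$ inputs. In type I, there are at most two matchings and each has $t$ links, so the claim holds.

In type II, a lean matching leaves an input of $D$ uncovered and uses $t-1$ links. If it contains the link $(u,x^L)$, the uncovered input lies on the $x^L$ side of that link. Root $D$ at some input $u_0$. Exactly $t-1$ links join an input to its parent. Any other active link $(u,x^L)$ leads down to a subtree containing an input. Choose such an input $u'$ as close to $x^L$ as possible. Then $u$ is the nearest input among the proper ancestors of $u'$, and the link is the first edge of the path from $u$ to $u'$. So $u'$ determines the link, and $u'\ne u_0$. This accounts for at most $t-1$ further links.
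\end{proof}

\begin{lemma}\label{lem:var}
Each of the two relaxations has an optimal solution, computable in polynomial time, in which $y$ is a convex combination of lean matchings. For this solution,
\begin{equation}\label{eq:var}
\sum_{e\in\EIn}y_e=d,\qquad\sum_{e\in\EIn}y_e(1-y_e)\le\frac d2.
\end{equation}
\end{lemma}
\begin{proof}
Write an optimal $y$ as the mean of a random saturating matching $M$, supported on polynomially many matchings. For~\eqref{eq:lp}, let $N_i=|M\cap E_i|$. For the strengthened relaxation, let $N_i$ be the number of components that contain a link of $M\cap E_i$. In both cases the best choice is $z_i=\min\{1,\Ex N_i\}$, and the objective is
\[
\Ex|M\cap\EIn|+\sum_i\bigl(1-\min\{1,\Ex N_i\}\bigr).
\]
Replace each matching by the lean one from Lemma~\ref{lem:lean}. Every discarded link lowers $|M\cap\EIn|$ by one and lowers $\sum_iN_i$ by at most one. The objective therefore does not increase. The new $y$ is positive on at most $2d$ links, and $y_e(1-y_e)\le1/4$ for each of them.
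\end{proof}

\subsection{The natural relaxation}
\begin{theorem}\label{thm:nat}
Every row-sparse system satisfies $\OPT\le\frac32\LP$. Equality holds for a planar-sparse system with two inputs.
\end{theorem}
\begin{proof}
Take $(y,z)$ from Lemma~\ref{lem:var} and a random lean matching $M$ with mean $y$. Put $\mu_i=\max_{e\in E_i}y_e$. The matching misses $E_i$ with probability at most $1-\mu_i$. Since $z_i\le\sum_{e\in E_i}y_e$,
\[
1-\mu_i\le(1-z_i)+(1-\mu_i)z_i\le(1-z_i)+\sum_{e\in E_i}y_e(1-y_e).
\]
The sets $E_i$ are disjoint. Summing and using~\eqref{eq:var} gives $\Ex\cost(M)\le\LP+d/2\le\frac32\LP$.

For equality, take the system of Section~\ref{sec:example}. It has $\OPT=3$ by~\eqref{eq:exact}. The average of its two saturating matchings gives every link the value $1/2$. This allows $z_1=z_2=1$, so $\LP\le2$.
\end{proof}

\subsection{The strengthened relaxation}
The rounding below is the independent rounding of \citet{GW} for maximum satisfiability. To compare its loss with $d$, we bound the loss by a variance.

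\begin{lemma}\label{lem:zero}
A random variable $N$ with finitely many values, all nonnegative integers, satisfies
\[
\Pr[N=0]\le1-\min\{1,\Ex N\}+\tfrac12\Var N.
\]
\end{lemma}
\begin{proof}
Put $\sigma=\Ex N$ and $k=\max\{1,\lfloor\sigma\rfloor\}$. The polynomial $(N-k)(N-k-1)$ is nonnegative on the integers and is at least $2$ at $N=0$. Taking expectations gives
\[
2\Pr[N=0]\le\Var N+(\sigma-k)(\sigma-k-1).
\]
If $\sigma\ge1$, the last product is at most zero. If $\sigma<1$, it equals $(1-\sigma)(2-\sigma)\le2(1-\sigma)$.
\end{proof}

\begin{theorem}\label{thm:plus}
For a row-sparse system, a feasible set of at most $\frac54\LP^+$ links can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}
Take the solution of Lemma~\ref{lem:var} for the strengthened relaxation. In each component, independently, choose a matching from the distribution determined by $y$. The union $M$ is lean. Let $N_i$ count the components that contain a link of $M\cap E_i$. Then $z_i\le\min\{1,\Ex N_i\}$, and by independence $\Var N_i=\sum_Dp_{iD}(1-p_{iD})$.

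We have $p_{iD}\le\sum_{e\in E_i\cap D}y_e$, and $p_{iD}\ge y_e$ for every $e\in E_i\cap D$. Hence
\[
\Var N_i\le\sum_{e\in E_i}y_e(1-y_e).
\]
Lemma~\ref{lem:zero} and~\eqref{eq:var} now give
\[
\Ex\cost(M)\le d+\sum_i(1-z_i)+\frac d4\le\frac54\LP^+.
\]
The expectation equals $d+\sum_i\prod_D(1-p_{iD})$, which is easily evaluated and is affine in the distribution of each component. We can therefore fix the components one at a time without increasing it.
\end{proof}

\subsection{The factor $5/4$ survives lift-and-project}
Level $t$ of the hierarchy of \citet{SheraliAdams} is defined as follows. Write all constraints as $\varphi\ge0$, with each equation counted as two inequalities. Multiply each $\varphi$ by every product of at most $t$ factors of the form $\omega$ or $1-\omega$, where $\omega$ is an LP variable. Replace $\omega^2$ by $\omega$, and treat every monomial as a new variable. Let $\SA_t$ be the optimal value obtained from~\eqref{eq:lp} together with~\eqref{eq:cut}. Thus $\SA_0=\LP^+$. Omitting~\eqref{eq:cut} can only lower the value.

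A \emph{degree-$k$ pseudo-expectation} on $\{0,1\}^N$ is a linear functional $\pE$ on the span of the functions that depend on at most $k$ coordinates. It satisfies $\pE1=1$ and is nonnegative on every nonnegative function of at most $k$ coordinates. We use the following result of \citet{CMM}; see also \citet{KMR} for this formulation. For each $\delta>0$ there are $\gamma_0>0$ and infinitely many $N$ with a graph $H$ on $N$ vertices such that:
\begin{itemize}
\item every cut of $H$ leaves at least $(1/2-\delta)|E(H)|$ edges uncut;
\item under some pseudo-expectation of degree $\lfloor N^{\gamma_0}\rfloor$, the number of uncut edges is at most $\delta|E(H)|$.
\end{itemize}

\begin{theorem}\label{thm:sa}
For every $\varepsilon>0$ there are $\gamma>0$ and infinitely many planar-sparse systems for which
\[
\OPT\ge\left(\tfrac54-\varepsilon\right)\SA_t,\qquad t=\lfloor n^\gamma\rfloor.
\]
In particular, the supremum of $\OPT/\LP^+$ over row-sparse systems is exactly $5/4$.
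\end{theorem}
\begin{proof}
Take $H$ as above, with a Boolean variable $\xi_a$ for each nonisolated vertex $a$. For each edge $ab$, write the clauses $(\xi_a\vee\xi_b)$ and $(\bar\xi_a\vee\bar\xi_b)$. Pair the two occurrences of $\xi_a$, and pair the two occurrences of $\xi_b$. The pair graph is a disjoint union of double edges, so the formula is outerplanar, with $q=2|E(H)|$. An assignment violates one clause for each uncut edge. By Proposition~\ref{prop:exact}, the resulting planar-sparse system has
\[
\OPT\ge(5/2-\delta)|E(H)|.
\]

Each assignment $\xi$ defines an integral solution. Here $y(\xi)$ is the incidence vector of its matching, and $z_i(\xi)$ indicates whether clause $i$ is satisfied. By Lemma~\ref{lem:cycles}, each $y_e(\xi)$ depends on at most one coordinate of $\xi$, and each $z_i(\xi)$ depends on two. After this substitution, every constraint of~\eqref{eq:lp} and~\eqref{eq:cut} becomes a nonnegative function of at most two coordinates. Indeed, a matching constraint involves one component, and a constraint for a clause involves only the cycles of its two variables.

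Suppose $2t+2\le\lfloor N^{\gamma_0}\rfloor$. Give each monomial of degree at most $t+1$ the pseudo-expectation of the corresponding function of $\xi$. This is consistent with $\omega^2=\omega$, because the substituted functions take values in $\{0,1\}$. Each lifted constraint is then the pseudo-expectation of a nonnegative function of at most $2t+2$ coordinates, so it holds. The objective, as a function of $\xi$, is $q$ plus the number of uncut edges. Hence
\[
\SA_t\le(2+\delta)|E(H)|.
\]

Lemma~\ref{lem:shape} gives $n\le9N^4$. With $\gamma=\gamma_0/5$, the condition on $t$ therefore holds for all large $N$. The systems grow without bound: for $\delta<1/4$, the graph $H$ must have more than $\lfloor N^{\gamma_0}\rfloor$ nonisolated vertices, since otherwise $\pE$ would be a true expectation over cuts. Choosing $\delta$ small proves the first claim. The second follows from $\LP^+\le\SA_t$ and Theorem~\ref{thm:plus}.
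\end{proof}

\section{Conclusions and Scope}
The inapproximability found by \citet{ZZF} persists on planar networks with three neighbors per vertex. Among classes closed under topological minors, it persists on precisely those of unbounded treewidth, unless $\mathrm P=\mathrm{NP}$. For row-sparse systems, their gap of $6/5$ can be raised to $3/2$ and no further. One inequality per source SCC brings the worst-case gap down to $5/4$, and no fixed number of Sherali--Adams levels improves that value.

The upper bounds $3/2$ and $5/4$ are proved only for row-sparse systems, and we do not determine the worst-case gaps without that restriction. We also do not determine the best polynomial-time approximation factor for row-sparse systems, which lies between $13/12$ and $5/4$ unless $\mathrm P=\mathrm{NP}$. Finally, the crossover uses a pair of opposite arcs. The case of planar networks of degree three with no such pair is not covered by our reduction.

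\end{document}
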